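# WHAT THE DEGREES REVEAL: MINIMAX RATES OVER MONOTONE LINKS IN RANDOM GRAPHS WITH VERTEX STRENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a graph on $n$ vertices with independent binary edges of probabilities $\mu(\alpha_i+\alpha_j)$, where the link $\mu$ is known and nondecreasing and the strengths $\alpha_i$ are unrestricted. We determine how well the edge probabilities can be estimated from the exact degree sequence, in the worst case over links and strengths. The minimax mean absolute error has order $(n\log n)^{-1/4}$, whereas the whole graph permits $O(n^{-1/2})$. The moment estimator, taken as the closest fit to the degrees when its equations have no solution, has worst-case error of order exactly $n^{-1/4}$. It is thus consistent in this loss for every such link, but is not rate optimal among estimators based on the degrees. One fixed piecewise linear link with two jumps attains both lower bounds, as do smooth, strictly increasing links that depend on $n$.

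**Key words and phrases:** Deconvolution, degree sequence, minimax rate, moment estimator, moment matching, undirected network models.

## 1. Introduction

Many network models give each vertex a strength and let the law of an edge depend on the sum of the strengths at its ends. In the $\beta$-model the degrees are sufficient. Chatterjee, Diaconis, and Sly (2011) established consistency of its maximum likelihood estimator, and Yan and Xu (2013) gave a central limit theorem. Yan, Qin, and Wang (2016) moved beyond exponential families by allowing a general mean function $\mu$ and matching observed to expected degrees. Their theory for this moment estimator needs smoothness of $\mu$ and two-sided bounds on $|\mu'|$ over the range of the sums $\alpha_i+\alpha_j$.

That generalization keeps the degrees as the only summary of the data but gives up their sufficiency. We ask how much information the degrees then retain, and whether the moment equations extract all of it.

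The nearest results that we know of do not settle this. Chatterjee and Mukherjee (2019) estimated edge probabilities under monotonicity alone, but their estimator uses the whole adjacency matrix. Lyu and Mukherjee (2024) proved that the mean matrix of an exponential family is stable under changes of its margins, provided that its entries stay away from the boundary of the mean space. Duan, Lyu, and Powell (2026) obtained Hölder stability in Hellinger distance for matrix scaling, which corresponds to the exponential link. We know of no minimax theory for the degree sequence under a general link.

We answer both questions for binary edges, in the worst case over nondecreasing links. The degrees always determine the edge probabilities consistently, but at the rate $(n\log n)^{-1/4}$, which is polynomially slower than the rate available from the graph. The moment estimator misses this rate by the factor $(\log n)^{1/4}$, and a deconvolution step recovers it.

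Several tools are borrowed. Our stability inequality adapts the counting argument that bounds the size of an acyclic flow in a simple graph (Karger and Levine (1998)). We use the deconvolution kernels of Stefanski and Carroll (1990). Han, Jiao, and Weissman (2018) showed, for discrete distributions, that a sorted vector can be estimated better than a labeled one by a logarithmic factor. The priors with matching moments come from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011), and the joint law of the degrees is handled through McKay and Wormald (1990).

Section 2 states the main results, Section 3 treats particular classes of models, and Section 4 contains a discussion. The longer proofs are in the Appendices.

## 2. Main Results

### 2.1. Notation and preliminaries

Let $n\ge3$, and let $\mathcal M$ be the set of nondecreasing functions $\mu:\mathbb R\to[0,1]$. Write $P_\mu(\boldsymbol\alpha)$ for the symmetric matrix with zero diagonal and entries $p_{ij}=\mu(\alpha_i+\alpha_j)$. Let $\mathcal P_\mu$ be the closure of $\{P_\mu(\boldsymbol\alpha):\boldsymbol\alpha\in\mathbb R^n\}$. It is compact and invariant under relabeling of the vertices. The vector of row sums of $P$ is $\mathbf r(P)$.

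The adjacency matrix $A$ has independent entries $a_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, $i<j$, and $\mathbf d=\mathbf r(A)$ is the degree sequence. Since $\boldsymbol\alpha$ need not be identifiable, we measure errors in the probabilities. For $q\ge1$ and an estimator $T$, put

$$\|P\|_q^q=\sum_{i<j}|p_{ij}|^q,\qquad \mathcal R_q(T,\mu)=\sup_{\boldsymbol\alpha\in\mathbb R^n}\binom n2^{-1}\mathbb E\|T-P_\mu(\boldsymbol\alpha)\|_q^q .$$

A *moment estimator* is any choice of

$$\widehat P\in\operatorname*{argmin}_{R\in\mathcal P_\mu}\|\mathbf r(R)-\mathbf d\|_1. \tag{2.1}$$

If the moment equations $d_i=\sum_{j\ne i}\mu(\hat\alpha_i+\hat\alpha_j)$ have a solution, Proposition 1 below shows that $\widehat P=P_\mu(\widehat{\boldsymbol\alpha})$.

Let $W(\mathbf x,\mathbf y)=\min_\pi\sum_i|x_{\pi(i)}-y_i|$, the minimum being over permutations. It is attained when the two vectors are ordered alike. We write $x^\pm=\max(\pm x,0)$ and use TV for total variation distance. The letters $c,C$ denote positive absolute constants that may change from line to line.

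### 2.2. Asymptotic results

We begin with two deterministic inequalities.

**Proposition 1.** *Let $\mu$ be a monotone real function on an interval. Let $P,P'$ be matrices of the form $P_\mu(\boldsymbol\alpha)$, or limits of such matrices, with row sums $\mathbf r,\mathbf r'$. For every nonempty vertex set $U$ and every $\tau>0$,*

$$\sum_{i<j;\ i,j\in U}\min\{|p_{ij}-p'_{ij}|,\tau\}\le(|U|-1)\sqrt{2\tau\|\mathbf r-\mathbf r'\|_1}. \tag{2.2}$$

*If $\mu\in\mathcal M$, then also*

$$\|P-P'\|_1\le n\sqrt{2W(\mathbf r,\mathbf r')}+2\|\mathbf r-\mathbf r'\|_1+n. \tag{2.3}$$

Only the sorted expected degrees appear under the square root in (2.3). This suggests estimating their empirical distribution before fitting the model. Fix an even $C^\infty$ function $\chi$ supported on $[-1,1]$, with $\chi(0)=1$. With $\omega=\sqrt{\log n}$ and $0\le u\le1/4$, define

$$k_u(x)=\frac1{2\pi}\int e^{\mathrm i\xi x}\chi(\xi/\omega)e^{u\xi^2/2}\,d\xi,\qquad \Phi_u(x)=\int_{-\infty}^xk_u(y)\,dy .$$

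Let $\hat u_i=n^{-1}\sum_j\hat p_{ij}(1-\hat p_{ij})$ and

$$\widehat G(t)=\frac1n\sum_i\Phi_{\hat u_i}\Big(t-\frac{d_i}{\sqrt n}\Big),\qquad G_R(t)=\frac1n\sum_i1\Big\{\frac{r_i(R)}{\sqrt n}\le t\Big\}.$$

The *deconvolved estimator* $\widetilde P$ is a minimizer of $\int_0^{\sqrt n}|\widehat G-G_R|$ over $R\in\mathcal P_\mu$, relabeled so that its row sums are ordered like $\mathbf d$. It depends on the data only through $\mathbf d$.

For the lower bounds we use $\mu_*=1/2+\psi$, where $\psi$ is the odd function with

$$\psi(x)=\begin{cases}0,&0\le x\le0.8,\\ x-0.8,&0.8<x\le1,\\ x-0.7,&1<x\le1.1,\\ 0.4,&x>1.1.\end{cases}$$

**Theorem 1.** *Fix $q\ge1$.*

(1) *For every $\mu\in\mathcal M$,*

$$\mathcal R_q(\widehat P,\mu)\le3n^{-1/4},\qquad \mathcal R_q(\widetilde P,\mu)\le C(n\log n)^{-1/4}.$$

(2) *There is $c_q>0$ such that, for all large $n$, every moment estimator $\widehat P$ for the link $\mu_*$ and every estimator $T$ based on $\mathbf d$ satisfy*

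$$\mathcal R_q(\widehat P,\mu_*)\ge c_qn^{-1/4},\qquad \mathcal R_q(T,\mu_*)\ge c_q(n\log n)^{-1/4}.$$

The proof is in Appendices B–D. For comparison we record a bound for the whole graph. It uses sorting and smoothing, in the manner of Chan and Airoldi (2014) and Chatterjee and Mukherjee (2019).

**Proposition 2.** *There is an estimator $T$ based on $A$ such that $\mathcal R_1(T,\mu)\le Cn^{-1/2}$ for all $\mu\in\mathcal M$.*

**Remark 1.** The idea behind Theorem 1(2) is as follows. A flat part of the link lets a vertex send an increase of its expected degree to one group of vertices and a decrease to another. Perturbations of size $\sqrt n$ with random signs then add up to a total $S$ of order $n^{3/2}$. A chain of about $n/\sqrt S$ groups, each of size about $\sqrt S$, can absorb this total with no change in its own expected degrees. In doing so, about $n\sqrt S$ edge probabilities move by a constant. The moment estimator makes this move in response to sampling noise. When $S$ is smaller by a factor of order $\sqrt{\log n}$, no estimator can reliably tell whether the move has occurred.

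## 3. Applications

### 3.1. Smooth distribution functions

Suppose that $\mu$ is a continuous distribution function and that $R=(R_{ij})$ is symmetric, with zero diagonal and other entries in $(0,1)$. The convex function $\sum_{i<j}\int_0^{\alpha_i+\alpha_j}\{\mu(x)-R_{ij}\}dx$ tends to infinity with $\|\boldsymbol\alpha\|_\infty$. At a minimizer,

$$\mathbf r(P_\mu(\boldsymbol\alpha))=\mathbf r(R). \tag{3.1}$$

Letting $R\to A$ shows that $\widehat P$ fits the degrees exactly for such links. The slow rates persist in this class.

**Corollary 1.** *There are $C^\infty$ distribution functions $\mu_n$ with positive densities such that Theorem 1(2) holds with $\mu_n$ in place of $\mu_*$.*

**Proof.** All sums $\alpha_i+\alpha_j$ used in Appendices C and D lie in $[-3n,3n]$ and are at least $1/n$ away from $\pm1$. Set $\mu_*$ to $0$ below $-4n$ and to $1$ above $4n$, and convolve with a sufficiently narrow normal density. The result $\mu_n$ is within $n^{-3}$ of $\mu_*$ at all these sums. Each matrix in those proofs then changes by at most $1/n$ in $\|\cdot\|_1$, and each law of $A$ by at most $1/n$ in TV. The proofs use only these matrices and laws, together with (2.1) and (2.2), and they tolerate errors of this size. ∎

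### 3.2. Logit and probit links

Unrestricted strengths alone do not cause the slow rate. The following bound covers the logit and probit links.

**Proposition 3.** *If $\mu:\mathbb R\to(0,1)$ is $C^1$ and $\gamma_1\mu(1-\mu)\le\mu'\le\gamma_2$ with $\gamma_1>0$, then $\mathcal R_2(\widehat P,\mu)\le4\gamma_2\log n/\{\gamma_1(n-1)\}$.*

**Proof.** The assumption makes $\mu$ a distribution function. Let $B(y,p)=\int_p^y\{\mu^{-1}(x)-\mu^{-1}(p)\}dx$. Comparing second derivatives gives

$$(y-p)^2/(2\gamma_2)\le B(y,p)\le\mathrm{KL}(y,p)/\gamma_1,$$

where KL is the Bernoulli Kullback–Leibler divergence. Let $P$ be the true matrix and $P'$ the fit to $R$ given by (3.1). Then

$$B(R_{ij},p_{ij})=B(R_{ij},p'_{ij})+B(p'_{ij},p_{ij})+(R_{ij}-p'_{ij})\{\mu^{-1}(p'_{ij})-\mu^{-1}(p_{ij})\}.$$

The last terms sum to zero, since $R-P'$ has zero row sums. Hence $\|P'-P\|_2^2\le(2\gamma_2/\gamma_1)\sum_{i<j}\mathrm{KL}(R_{ij},p_{ij})$, and this extends by limits to entries $R_{ij}\in[0,1]$.

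Take $R=\mathbb E(A\mid\mathbf d)$, so that $P'=\widehat P$. The expectation of $\mathrm{KL}(R_{ij},p_{ij})$ is the mutual information of $a_{ij}$ and $\mathbf d$. By independence of the edges, these sum to at most the entropy of $\mathbf d$, which is at most $n\log n$. ∎

### 3.3. Weighted and dependent edges

Inequality (2.2) needs neither bounded weights nor independence. If $\mathbb Ea_{ij}=\mu(\alpha_i+\alpha_j)$ with $\mu$ monotone, every solution of the moment equations satisfies

$$\binom n2^{-1}\sum_{i<j}\min\{|\mu(\hat\alpha_i+\hat\alpha_j)-\mathbb Ea_{ij}|,1\}\le\frac{\sqrt{8\|\mathbf d-\mathbb E\mathbf d\|_1}}n .$$

This covers all the examples of Yan, Qin, and Wang (2016). In this loss, it also gives the consistency under dependence that they anticipated, provided that $\|\mathbf d-\mathbb E\mathbf d\|_1=o_p(n^2)$.

## 4. Discussion

Over the class of monotone links, reducing a graph to its degrees has a polynomial cost, and fitting the degrees directly adds a logarithmic one. These are worst-case statements, and we have not tried to make the constants useful at practical sample sizes. We make no claim about the cost of computing $\widetilde P$.

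The fixed link $\mu_*$ has jumps, while the smooth links of Corollary 1 vary with $n$. We do not know the slowest rate possible for a single smooth, strictly increasing link. Heavy-tailed links such as the Cauchy distribution function, which fall outside Proposition 3, are a natural next case.

## Appendix A: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We may assume that $\mu$ is nondecreasing, $P=P_\mu(\boldsymbol\alpha)$, and $P'=P_\mu(\boldsymbol\alpha+\boldsymbol\Delta)$. Put $D=P'-P$. Label the vertices so that $|\Delta_1|\le\dots\le|\Delta_n|$, and choose $s_j\in\{-1,1\}$ with $s_j\Delta_j=|\Delta_j|$. For $i<j$ we have $s_j(\Delta_i+\Delta_j)\ge0$, so $s_jD_{ij}=|D_{ij}|$.

Let $u=|U|-1$ and $\rho_i=(|U\cap\{1,\dots,i\}|-1)^+\le u$. Then

$$\sum_{i<j}|D_{ij}|(\rho_j-\rho_i)\le\sum_{i<j}D_{ij}(s_i\rho_i+s_j\rho_j)=\sum_is_i\rho_i(r'_i-r_i)\le u\|\mathbf r-\mathbf r'\|_1 .$$

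Every term on the left is nonnegative. For $k\ge1$, let $w_k$ be the sum of $\min\{|D_{ij}|,\tau\}$ over the pairs in $U$ with $\rho_j-\rho_i=k$. There are at most $u$ such pairs, so $w_k\le u\tau$. Therefore

$$\Big(\sum_kw_k\Big)^2\le2\sum_kw_k(w_1+\dots+w_k)\le2u\tau\sum_kkw_k\le2u^2\tau\|\mathbf r-\mathbf r'\|_1,$$

which is (2.2).

Now let $\mu\in\mathcal M$. For fixed $i,k$, the differences $\mu(\alpha_i+\alpha_j)-\mu(\alpha_k+\alpha_j)$, $j=1,\dots,n$, have a common sign. Their absolute values thus sum to at most $|r_i-r_k|+1$. Permuting first the rows and then the columns shows that every relabeling $P^\pi$ of $P$ satisfies

$$\|P^\pi-P\|_1\le\|\mathbf r(P^\pi)-\mathbf r\|_1+n. \tag{A.1}$$

Choose $\pi$ attaining $W(\mathbf r,\mathbf r')$. The right side of (A.1) is then at most $2\|\mathbf r-\mathbf r'\|_1+n$. Applying (2.2) to $P^\pi$ and $P'$, with $\tau=1$, gives (2.3). ∎

**Proof of Proposition 2.** We may assume that $n$ is large. Mark each pair independently with probability $1/2$. Let $d_i'$ be twice the degree of $i$ among the unmarked pairs, so that $\mathbb E\|\mathbf d'-\mathbf r\|_1\le n^{3/2}$. Sort the vertices by $\mathbf d'$ and cut them into $\lfloor\sqrt n\rfloor$ consecutive groups with sizes differing by at most one. A cell is the set of pairs between two groups, or within one group. On each cell, let $T$ be the average of the marked $a_{ij}$, or zero if there are none.

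Let $Q$ be the relabeling of $P$ whose strengths increase in the sorted order. Then $\|\mathbf r(Q)-\mathbf d'\|_1\le\|\mathbf r-\mathbf d'\|_1$, so (A.1) gives $\mathbb E\|Q-P\|_1\le Cn^{3/2}$. Let $\beta_k$ be the largest strength of $Q$ in group $k$, and $\beta_0$ the smallest overall. On cell $(k,l)$ the entries of $Q$ lie between $\mu(\beta_{k-1}+\beta_{l-1})$ and $\mu(\beta_k+\beta_l)$. These differences telescope along diagonals and sum to at most $\sqrt n$. Hence there is a matrix $\bar Q$, constant on cells, with $\mathbb E\|P-\bar Q\|_1\le Cn^{3/2}$.

By a union bound over all possible cells, each cell has at least a quarter of its pairs marked, except with probability $n^{C\sqrt n}e^{-cn}$. On this event, condition on the marks and on $\mathbf d'$. Each cell average has standard deviation $O(n^{-1/2})$. Its mean differs from the value of $\bar Q$ by at most four times the cell average of $|P-\bar Q|$. Summing gives $\mathbb E\|T-P\|_1\le Cn^{3/2}$. Averaging $T$ over the marks removes the randomization without increasing the risk. ∎

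## Appendix B: Proof of Theorem 1(1)

All errors are at most one, so it suffices to take $q=1$. Let $P$ be the true matrix and $\mathbf r=\mathbf r(P)$. We have $\mathbb E\|\mathbf d-\mathbf r\|_1\le n^{3/2}/2$ and $\|\mathbf r(\widehat P)-\mathbf r\|_1\le2\|\mathbf d-\mathbf r\|_1$. Thus (2.2) and Jensen's inequality give $\mathcal R_1(\widehat P,\mu)\le2\sqrt2\,n^{-1/4}$.

For $\widetilde P$, we first show that

$$\mathbb E\int_0^{\sqrt n}|\widehat G-G_P|\le C/\omega. \tag{B.1}$$

On $|\xi|\le\omega$ we have $e^{u\xi^2/2}\le n^{1/8}$. Two integrations by parts give

$$|k_u^{(j)}(x)|\le Cn^{1/7}/(1+x^2),\qquad j=0,1,2.$$

Let $G^\circ$ be defined like $\widehat G$, with $u_i=\mathrm{Var}(d_i)/n$ in place of $\hat u_i$. There are four sources of error.

*Estimated variances.* Since $\partial_u\Phi_u=-k_u'/2$ and $|\hat u_i-u_i|\le n^{-1}\sum_j|\hat p_{ij}-p_{ij}|$, the bound for $\widehat P$ gives $\mathbb E\int|\widehat G-G^\circ|\le Cn^{1/7-1/4}$.

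*Fluctuation.* Changing one edge shifts two summands of $G^\circ$ by $n^{-1/2}$. This changes $G^\circ$ by at most $Cn^{1/7-3/2}$ in $L^2(\mathbb R)$. The Efron–Stein inequality gives $\int\mathrm{Var}\,G^\circ(t)\,dt\le Cn^{2/7-1}$. By the Cauchy–Schwarz inequality, $\mathbb E\int_0^{\sqrt n}|G^\circ-\mathbb EG^\circ|\le Cn^{1/7-1/4}$.

*Normal approximation.* In the $i$th summand, replace the variables $(a_{ij}-p_{ij})/\sqrt n$ one at a time by centered normal variables of the same variance. By Taylor's formula, each replacement changes $\mathbb E\Phi_{u_i}(t-d_i/\sqrt n)$ by at most $Cn^{-3/2}\int|k_{u_i}''|$ in $L^1(dt)$. For standard normal $Z$, Fourier transformation gives $\mathbb E\Phi_u(t-\sqrt uZ)=\Phi_0(t)$. Hence $\mathbb EG^\circ$ is within $Cn^{1/7-1/2}$ in $L^1$ of $n^{-1}\sum_i\Phi_0(t-r_i/\sqrt n)$.

*Smoothing.* By scaling, $\int|\Phi_0(t)-1\{t\ge0\}|\,dt\le C/\omega$.

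These four bounds prove (B.1). Since $\int_0^{\sqrt n}|G_R-G_P|=n^{-3/2}W(\mathbf r(R),\mathbf r)$, the vector $\tilde{\mathbf r}=\mathbf r(\widetilde P)$ satisfies $\mathbb EW(\tilde{\mathbf r},\mathbf r)\le Cn^{3/2}/\omega$. It is ordered like $\mathbf d$, so

$$\|\tilde{\mathbf r}-\mathbf d\|_1=W(\tilde{\mathbf r},\mathbf d)\le W(\tilde{\mathbf r},\mathbf r)+\|\mathbf r-\mathbf d\|_1 .$$

Thus $\mathbb E\|\tilde{\mathbf r}-\mathbf r\|_1\le Cn^{3/2}$. Now (2.3) gives $\mathbb E\|\widetilde P-P\|_1\le Cn^{7/4}\omega^{-1/2}$, as required. ∎

## Appendix C: The Lower Bound for the Moment Estimator

We first construct the family of parameters used in both lower bounds. Throughout, $n$ is large and $b$ is an integer with $n^{3/4}/\log n\le b\le n^{3/4}$. Put

$$\varepsilon=10^{-4},\qquad K=2\Big\lfloor\frac{\varepsilon n}{4b}\Big\rfloor,\qquad \ell=\Big\lfloor\frac n{\sqrt{\log n}}\Big\rfloor,\qquad \kappa=\frac1{1000K},$$

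$$t_-=\psi(1-\kappa)=0.2-\kappa,\qquad t_+=\psi(1+\kappa)=0.3+\kappa .$$

The *high* vertices form layers $H_0,\dots,H_K$. The *low* vertices form layers $B_1,\dots,B_{K-1}$, two sets $J,J'$ of equal size $N$, and one spare vertex if $n$ is odd. The four *end layers* $H_0,H_1,H_{K-1},H_K$ have size $\ell$. All other layers have size $b$, and their union is $U$. Thus $|U|\sim\varepsilon n$ and $N\sim(1-\varepsilon)n/2$, and the number of high vertices is asymptotic to $\varepsilon n/2$.

The *blocks* $B_k\times H_{k\pm1}$ join the layers into two chains,

$$\text{chain }0:\ H_0,B_1,H_2,\dots,B_{K-1},H_K;\qquad \text{chain }1:\ H_1,B_2,H_3,\dots,B_{K-2},H_{K-1}.$$

A block is *inner* if it meets no end layer. The set $\mathcal F$ of pairs in inner blocks has size $(2K-6)b^2\sim\varepsilon nb$.

A *configuration* $(t_0,t_1,\mathbf x,\boldsymbol\eta)$ consists of:

- numbers $t_0,t_1$, each within $\kappa/4$ of $t_-$ or of $t_+$;
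- a vector $\mathbf x$ supported on $J\cup J'$, with $\|\mathbf x\|_\infty\le\ell/100$;
- a vector $\boldsymbol\eta$ supported on $U$ and summing to zero on each layer, with $\|\boldsymbol\eta\|_\infty\le\kappa/8$.

**Lemma C.1.** *For each configuration there is $\boldsymbol\alpha$ such that $P_{\mu_*}(\boldsymbol\alpha)$ has the following entries.*

(i) *On the block $B_k\times H_{k\pm1}$ of chain $s$, $p_{ij}=\frac12\pm t_s+\eta_i+\eta_j$ if the block is inner, and $p_{ij}=\frac12\pm(0.199+bt_s/\ell)+\eta_i+\eta_j$ otherwise.*

(ii) *On $J\times H_1$ and $J'\times H_K$, $p_{ij}=\frac12+x_i^+/\ell$. On $J\times H_0$ and $J'\times H_{K-1}$, $p_{ij}=\frac12-x_i^-/\ell$.*

(iii) *All other entries do not depend on the configuration. They equal $0.9$ between high vertices and $0.1$ between low vertices.*

**Proof.** We give each vertex a position $z$, and strength $n+z$ if it is high and $-n-z$ if it is low. For a high–low pair, the sum of strengths is then the difference of positions.

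Start with $z(H_0)=0$ and $z(H_1)=1$. Proceed along the chains so that $z(H_{k\pm1})-z(B_k)=\pm g$, where $g=\psi^{-1}(t_s)$ on inner blocks and $g=0.999+bt_s/\ell$ on the others. Then add $\boldsymbol\eta$ to the strengths. On inner blocks, $3\kappa/4\le|g-1|\le5\kappa/4$. Also $b/\ell\to0$. So on each block the sums stay in one piece of slope one, at distance at least $\kappa/2$ from the jumps. This proves (i).

Along a chain, the values $|g-1|$ add up to less than $0.004$. Every vertex of a layer with index $k$ therefore has position within $0.01$ of $k$. It follows that the entries on $B_k\times H_m$ equal $1/2$ if $m=k$, $0.9$ if $m\ge k+2$, and $0.1$ if $m\le k-2$.

Take $k=0$ for $i\in J$ and $k=K-1$ for $i\in J'$. Put $i$ at $z(H_{k+1})-0.8-x_i/\ell$ if $x_i\ge0$, and at $z(H_k)+0.8-x_i/\ell$ if $x_i<0$. These positions are within $0.02$ of $k+0.2$ and $k+0.8$, respectively. So $i$ is within $0.8$ of the other of these two layers, and farther than $1.1$ from every high vertex outside $H_k\cup H_{k+1}$. Put the spare vertex at $-10$. This proves (ii) and (iii). ∎

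For $j\in U$, let $n_j\in\{2b,b+\ell\}$ be the number of pairs in blocks that contain $j$. By Lemma C.1, the expected degrees are as follows, up to additive constants free of the configuration:

$$\begin{aligned}
&x_i\ \text{ on }J\cup J', && n_j\eta_j\ \text{ on }U,\\
&-\Big(b^2t_0+\sum_Jx_i^-\Big)\Big/\ell\ \text{ on }H_0, && \Big(b^2t_0+\sum_{J'}x_i^+\Big)\Big/\ell\ \text{ on }H_K,\\
&-\Big(b^2t_1-\sum_Jx_i^+\Big)\Big/\ell\ \text{ on }H_1,\quad && \Big(b^2t_1-\sum_{J'}x_i^-\Big)\Big/\ell\ \text{ on }H_{K-1}.
\end{aligned}\tag{C.1}$$

The expected degree of the spare vertex is constant.

**Proof of the first bound in Theorem 1(2).** Choose $b$ with $b^2\sim1.5(1-\varepsilon)n^{3/2}/\sqrt{2\pi}$, so that $0.75\,n^{3/4}\le b\le n^{3/4}$. Let the true matrix $P$ have configuration $(t_+,t_-,0,0)$, and put $\mathbf e=\mathbf d-\mathbb E\mathbf d$.

For $i\in J\cup J'$ we have $\mathrm{Var}(d_i)\sim0.09n$. The central limit theorem and uniform integrability give $\mathbb Ee_i^\pm\sim0.3\sqrt{n/(2\pi)}$. By the Efron–Stein inequality, the sum of $e_i^+$, $e_i^-$, or $|e_i|$ over any fixed vertex set has variance $O(n^2)$. Hence each of the four sums $\sum_Je_i^\pm$ and $\sum_{J'}e_i^\pm$ equals $b^2(t_+-t_-)+o_p(n^{3/2})$.

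Let $\mathbf x$ be the restriction of $\mathbf e$ to $J\cup J'$. With probability tending to one, $(t_-,t_+,\mathbf x,0)$ is a configuration. Call its matrix $P^*$. By (C.1),

$$\|\mathbf d-\mathbf r(P^*)\|_1\le\sum_{j\notin J\cup J'}|e_j|+o_p(n^{3/2})\le\{\varepsilon/2+o_p(1)\}n^{3/2}.$$

By (2.1), $\|\mathbf r(\widehat P)-\mathbf r(P^*)\|_1\le2\varepsilon n^{3/2}$ with probability tending to one. On this event, (2.2) applied to $U$ gives

$$\sum_{\mathcal F}|\hat p_{ij}-p_{ij}^*|\le0.02\,|U|\,n^{3/4}\le0.03\,|\mathcal F| .$$

But $|p^*_{ij}-p_{ij}|\ge0.1$ throughout $\mathcal F$. By Jensen's inequality, $\|\widehat P-P\|_q^q\ge0.07^q|\mathcal F|$, and $|\mathcal F|\ge cn^{7/4}$. ∎

## Appendix D: The Lower Bound for All Estimators Based on the Degrees

Call the pairs in Lemma C.1(i) and (ii) *active*. There are $O(n\ell)=o(n^2)$ of them. Let $\mathbf X$ be the degree vector of the graph restricted to the active pairs. Put $h=2\lfloor\varepsilon n/50\rfloor$ and $\sigma^2=h/4$, and let $\mathbf Z$ be an independent standard normal vector in $\mathbb R^n$.

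We use the following case of the enumeration theorem of McKay and Wormald (1990). Let $y_1,\dots,y_m$ be integers with even sum and mean $\bar y$. Suppose that $\lambda=\bar y/(m-1)$ is bounded away from $0$ and $1$, and that $\max_i|y_i-\bar y|=O(\sqrt m\log m)$. Put $\gamma=(m-1)^{-2}\sum_i(y_i-\bar y)^2$. Then, uniformly, the number of simple graphs with these degrees is

$$(\sqrt2+o(1))\exp\Big\{\frac14-\frac{\gamma^2}{4\lambda^2(1-\lambda)^2}\Big\}\big\{\lambda^\lambda(1-\lambda)^{1-\lambda}\big\}^{\binom m2}\prod_i\binom{m-1}{y_i}. \tag{D.1}$$

**Lemma D.1.** *Take two priors on configurations. If the TV distance between the two marginal laws of $\mathbf X+\sigma\mathbf Z$ tends to zero, then for large $n$ every test between the priors based on $\mathbf d$ has error probabilities summing to at least $c$.*

**Proof.** Write $\mathbf d=\mathbf X+\mathbf D_1+\mathbf D_2$. Here $\mathbf D_1$ comes from the high–high pairs, the low–low pairs, and one fixed inactive high–low pair, and $\mathbf D_2$ comes from the remaining inactive pairs. The three vectors are independent, and only the law of $\mathbf X$ depends on the prior.

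Let $\mathbf Y$ be a further independent vector with independent coordinates $Y_i\sim\mathrm{Bin}(m-1,p)$, where $m$ and $p\in\{0.1,0.9\}$ are the size and edge probability of the side, high or low, containing $i$. The set

$$\Omega=\{\mathbf y:\|\mathbf y-\mathbb E\mathbf Y\|_\infty\le\sqrt n\log n,\ \|\mathbf y-\mathbb E\mathbf Y\|_2\le n\}$$

contains $\mathbf Y$ with probability tending to one. We claim that

$$\mathbb P(\mathbf D_1=\mathbf y)\ge c\,\mathbb P(\mathbf Y=\mathbf y)\quad\text{for integer }\mathbf y\in\Omega\text{ with even sum}. \tag{D.2}$$

Consider a side on which $\mathbf y$ has even sum. There $\gamma=O(1)$ and $\lambda\to p$. By (D.1), the probability that the graph on this side has degrees $(y_i)$, divided by the product of the binomial probabilities, is at least $c\exp\{\binom m2\mathrm{KL}(\lambda,p)\}\ge c$. If both side sums are even, require the fixed pair to be absent. If both are odd, require it to be present and subtract one from its two coordinates. This changes the binomial probabilities by a bounded factor, and (D.2) follows.

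Let $\mathbb Q_0,\mathbb Q_1$ be the two laws of $\mathbf X+\mathbf Y+\mathbf D_2$. This vector has even sum exactly when $\mathbf Y$ does, which has probability $1/2+o(1)$. By (D.2), the error probabilities of any test sum to at least $c\{1/2-\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)-o(1)\}$.

It remains to show that $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$. A Bernoulli variable with mean $0.1$ or $0.9$ is a fair coin with probability $0.2$, and a constant otherwise. With probability tending to one, every $Y_i$ contains at least $h$ fair coins. So, up to $o(1)$ in TV, $\mathbf Y$ is the sum of two independent vectors, one of which has independent $\mathrm{Bin}(h,1/2)$ coordinates.

For integers $|k|\le\sqrt h\log h$, Stirling's formula gives

$$\mathbb P\{\mathrm{Bin}(h,1/2)=h/2+k\}=(2\pi\sigma^2)^{-1/2}e^{-k^2/(2\sigma^2)}\{1+O(h^{-1}\log^4h)\}.$$

The same expression holds for the probability that $\sigma Z_i$ rounds to $k$. Outside this range, both laws have mass smaller than any power of $1/h$. Their squared Hellinger distance is thus $O(h^{-2}\log^8h)$, and their $n$-fold products are $o(1)$ apart in TV.

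Since $\mathbf X$ has integer coordinates, $\mathbb Q_0$ and $\mathbb Q_1$ are obtained, up to $o(1)$, by rounding $\mathbf X+\sigma\mathbf Z$ and adding the same independent noise. These operations do not increase TV. ∎

**Lemma D.2.** *For a fixed configuration, let $V=\mathrm{Cov}(\mathbf X)$. The TV distance between the law of $\mathbf X+\sigma\mathbf Z$ and $\mathcal N(\mathbb E\mathbf X,\sigma^2I+V)$ tends to zero, uniformly over configurations.*

**Proof.** For an active pair $e$, let $\mathbf v_e$ be the indicator vector of its ends and $\partial_e$ the derivative along $\mathbf v_e$. Put $\xi_e=a_e-p_e$, and let $g_e$ be independent centered normal variables with the same variances. For measurable $|f|\le1$, let $F(\mathbf y)=\mathbb Ef(\mathbb E\mathbf X+\mathbf y+\sigma\mathbf Z)$, so that $|\partial_e^4F|\le C\sigma^{-4}$. Define

$$\mathbf S_s=\sum_e(\sqrt s\,\xi_e+\sqrt{1-s}\,g_e)\mathbf v_e,\qquad0\le s\le1 .$$

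Taylor's formula gives, for smooth $\varphi$,

$$\mathbb E\xi_e\varphi(\xi_e)=\mathbb E\xi_e^2\,\mathbb E\varphi'(\xi_e)+\tfrac12\mathbb E\xi_e^3\,\mathbb E\varphi''(\xi_e)+O(\sup|\varphi'''|).$$

Combining this with Gaussian integration by parts, the second-order terms cancel, and

$$\frac d{ds}\mathbb EF(\mathbf S_s)=\frac{\sqrt s}4\,\mathbb E\sum_e(\mathbb E\xi_e^3)\,\partial_e^3F(\mathbf S_s)+O(n\ell\sigma^{-4}).$$

Now $\partial_e^3F(\mathbf y)=\sigma^{-3}\mathbb E\{f(\mathbb E\mathbf X+\mathbf y+\sigma\mathbf Z)\Theta_e\}$, where $\Theta_e=(\mathbf v_e^\top\mathbf Z)^3-6\mathbf v_e^\top\mathbf Z$. These Hermite polynomials satisfy $\mathbb E\Theta_e\Theta_{e'}=6(\mathbf v_e^\top\mathbf v_{e'})^3$, and each pair meets at most $2n$ pairs. By the Cauchy–Schwarz inequality, the sum over $e$ is $O(\sigma^{-3}\sqrt{n^2\ell})$ at every point. The derivative is therefore $O(\sqrt{\ell/n})$. Integrating over $s$ completes the proof. ∎

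We need two more facts. First, if $\Sigma$ and $\Sigma'$ have all eigenvalues at least $\sigma^2/2$, then Pinsker's inequality gives

$$\mathrm{TV}\{\mathcal N(\mathbf m,\Sigma),\mathcal N(\mathbf m,\Sigma')\}\le C\|\Sigma-\Sigma'\|_F/n, \tag{D.3}$$

where $\|\cdot\|_F$ is the Frobenius norm. Second, for every even $k\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$, with

$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/k. \tag{D.4}$$

This is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem on polynomial approximation of $|x|$.

**Proof of the second bound in Theorem 1(2).**

*Step 1: the priors.* Take $k=2\lceil4\log n\rceil$ and $M=\sigma\sqrt{(\log n)/2}$. Under hypothesis $\theta\in\{0,1\}$, draw $x_i/M$, $i\in J$, independently from $\nu_\theta$. Pair each $i\in J$ with a distinct vertex $i'\in J'$ and set $x_{i'}=-x_i$.

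Let $S^\pm=\sum_Jx_i^\pm$, and let $s_\theta$ be their common mean. Since $N\ge n/3$, (D.4) gives $s_1-s_0\ge c_1n^{3/2}/\sqrt{\log n}$, with $c_1$ not depending on $b$. Choose

$$b=\lfloor\sqrt{c_1}\,n^{3/4}(\log n)^{-1/4}\rfloor .$$

After replacing $\nu_1$ by a mixture of $\nu_0$ and $\nu_1$, we may assume that $s_1-s_0=b^2(t_+-t_-)$. Under both hypotheses set

$$t_0=t_+-\frac{S^--s_0}{b^2},\qquad t_1=t_-+\frac{S^+-s_0}{b^2}.$$

These have standard deviations $O(n^{-1/2}\log n)=o(\kappa)$. So, with probability tending to one, $(t_0,t_1)$ is coordinatewise within $\kappa/4$ of $(t_+,t_-)$ under $\theta=0$, and of $(t_-,t_+)$ under $\theta=1$.

The variances of the degrees in $U$ depend on $(t_0,t_1)$, and we choose $\boldsymbol\eta$ to conceal this. Let $V^*$ be the covariance matrix of $\mathbf X$ at $(t_+,t_-,0,0)$. For $j\in U$, let $w_j$ be the value of $V_{jj}-V^*_{jj}$ at $(t_0,t_1,\mathbf x,0)$, and put $w_j=0$ elsewhere. Then $w_j$ is constant on layers, and $|w_j|\le b$ by Lemma C.1.

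Given $\mathbf x$, draw a vector $\boldsymbol\zeta$ supported on $U$, independently on each layer, from

$$\mathcal N\big(0,(b-w_j)(I-\mathbf 1\mathbf 1^\top/b)\big).$$

Set $\eta_j=\zeta_j/n_j$. This sums to zero on each layer. With probability tending to one, uniformly in $\mathbf x$, we have $\|\boldsymbol\zeta\|_\infty\le\sqrt b\log n$, and then $\|\boldsymbol\eta\|_\infty=o(\kappa)$.

Call a draw *good* if the stated bounds on $(t_0,t_1)$ and $\boldsymbol\zeta$ hold. Replace other draws by $(t_+,t_-,0,0)$ under $\theta=0$ and by $(t_-,t_+,0,0)$ under $\theta=1$. This defines the priors.

*Step 2: means and covariances.* By (C.1) and the choice of $t_0,t_1$, the conditional mean of $\mathbf X$ at a good draw is $\mathbf m+\mathbf x+\boldsymbol\zeta$. Here $\mathbf m$ is nonrandom and common to both hypotheses.

Consider $V-V^*-\mathrm{diag}(\mathbf w)$ at a good draw. Its off-diagonal entries are bounded and vanish outside the active pairs. By Lemma C.1, its nonzero diagonal entries are

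- $O(\sqrt b\log n)$ on $U$;
- $O(M^2/\ell)$ on $J\cup J'$;
- $O(b^2/\ell+\sqrt b\log n+nM^2/\ell^2)=O(\sqrt n)$ on the $4\ell$ vertices of the end layers.

The last two bounds use $p(1-p)=1/4-(p-1/2)^2$. The squared Frobenius norm is thus $O(n\ell+nb\log^2n)=o(n^2)$. By Lemma D.2 and (D.3), the conditional law of $\mathbf X+\sigma\mathbf Z$ is, uniformly, within $o(1)$ of

$$\mathcal N\big(\mathbf m+\mathbf x+\boldsymbol\zeta,\ \sigma^2I+V^*+\mathrm{diag}(\mathbf w)\big).$$

Integrate this over the full normal law of $\boldsymbol\zeta$, at a further cost of $o(1)$. The result is $\mathcal N(\mathbf m+\mathbf x,\Gamma-\Lambda)$, where $\Gamma=\sigma^2I+V^*+b\,\mathrm{diag}(1_U)$ is nonrandom. The matrix $\Lambda$ has a block $(b-w_j)\mathbf 1\mathbf 1^\top/b$ for each layer of $U$, so $\|\Lambda\|_F^2\le8Kb^2=o(n^2)$. By (D.3), the marginal law of $\mathbf X+\sigma\mathbf Z$ under either prior is within $o(1)$ of the mixture of $\mathcal N(\mathbf m+\mathbf x,\Gamma)$ over the untruncated law of $\mathbf x$.

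*Step 3: the mixtures are close.* Since $\Gamma-\sigma^2I$ is positive semidefinite, it suffices to compare the two laws of $\mathbf x+\sigma\mathbf Z$. For each pair $i,i'$, the difference of the two coordinates is sufficient. After rescaling, it has the density $f_\theta$ of $\sqrt{\log n}\,\xi+Z$, where $\xi\sim\nu_\theta$. With $\phi$ the standard normal density, expansion in Hermite polynomials gives

$$\Big(\int|f_0-f_1|\Big)^2\le\int\frac{(f_0-f_1)^2}\phi\le4\sum_{j>k}\frac{(\log n)^j}{j!}\le4\sum_{j>k}\Big(\frac e8\Big)^j\le Cn^{-8}.$$

The $N$ pairs are independent, so the two laws of $\mathbf x+\sigma\mathbf Z$ are $O(n^{-3})$ apart in TV. Lemma D.1 therefore applies.

*Step 4: the risk.* Any two matrices arising from different priors differ by at least $0.1$ at every pair of $\mathcal F$. Given $T$, choose the hypothesis whose set of matrices is nearer to $T$ in $\|\cdot\|_q$. Whenever this test errs, $\|T-P\|_q^q\ge0.05^q|\mathcal F|$. By Lemma D.1,

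$$\mathcal R_q(T,\mu_*)\ge c\,0.05^q\,\frac{|\mathcal F|}{n^2}\ge c_q(n\log n)^{-1/4}.\qquad∎$$
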